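# Which Assumptions on Error Variances Identify a Total Causal Effect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear Gaussian structural causal models, equality of all error variances identifies every causal effect. Equality for only the cause and the response identifies their effect outside a null set. We treat all such restrictions at once. For acyclic models with no hidden variables and unrestricted coefficients, we give a necessary and sufficient condition for an arbitrary assumption on the error variances and the causal ordering to identify a given total effect globally. The condition is that an explicit quadratic polynomial vanishes on certain network flows. With conditional entropies in place of log variances, the same condition characterizes identifiability in nonparametric models with positive densities and finite entropies. In the linear Gaussian case, an assumption on the variances alone either identifies the entire model or globally identifies no total effect, even under faithfulness. For fixed dimension and bounded variance ratios, the polynomial also determines the minimax length of confidence intervals, up to constant factors in length and sample size. If the assumption is moreover polyhedral in the log variances and does not force the effect to vanish, this length has order $n^{-1/2}$, $n^{-1/4}$ or $1$, and we characterize each case.

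## 1. Introduction

Structural causal models describe how a system responds to interventions, but the observational distribution rarely determines the model (Pearl, 2009). For linear Gaussian models, every ordering of the variables can reproduce every covariance matrix. Conclusions about causal effects therefore rest on further assumptions.

One line of work restricts the error variances. Peters and Bühlmann (2014) proved that equal variances identify the graph. Loh and Bühlmann (2014) treated variances known up to a common factor. Further sufficient conditions, some of which also involve the coefficients, were given by Ghoshal and Honorio (2018), Chen, Drton and Wang (2019), Park (2020) and Dallakyan and Ni (2024). Wu and Drton (2023) determined when two graphs define the same model under groupwise equal variances; see also Boege et al. (2024).

Strieder and Drton (2024) shifted the question from the graph to a single effect. They asked whether less needs to be assumed when only one effect is wanted, and how much stronger assumptions improve inference. They showed that equal variances for the cause and the response give generic identifiability, found a three-variable exception, and compared confidence regions under three variance assumptions by simulation. The exceptional distributions matter even though they form a null set, because a uniformly valid confidence interval must be long near each of them.

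We answer both questions for general assumptions, in the sense of global identifiability and worst-case interval length. When two orderings explain the same distribution, their log error variances differ by the divergence of a flow on the pairs that they order differently. We find a quadratic polynomial $\Phi$ of this flow that bounds, from above and below, how far the two implied effects can be apart (Theorem 3.2). This gives a complete criterion for global identifiability, which carries over to nonparametric models (Theorem 3.3). For assumptions on the variances alone, one effect is as hard to identify globally as the whole model (Theorem 3.5). Assumptions that involve the ordering can be less demanding (Theorem 3.7). In Section 4, for fixed dimension and bounded variance ratios, we show that $\Phi$ also governs the length of optimal confidence intervals.

A complete criterion for a different kind of background knowledge, namely edge orientations, is due to Perković (2020). The closest work on interval length is Zhao (2026). That paper classifies single weak edges locally under triangle faithfulness, and finds an $n^{-1/4}$ rate in a four-variable model with known variances.

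## 2. Background

This section fixes the model, the target and the class of assumptions.

### 2.1 Structural Causal Models and Total Causal Effects

Let $V=\{1,\dots,d\}$ and fix distinct $i,j\in V$. A linear Gaussian structural causal model (SCM) is given by $X=BX+\varepsilon$, where the errors $\varepsilon_k\sim\mathcal N(0,\omega_k)$ are independent, $\omega_k>0$, and $B$ is supported on a directed acyclic graph (DAG).

We identify an ordering $<_G$ of $V$ with a complete DAG $G\in\mathcal G(d)$ and write $p_G(k)$ for the predecessors of $k$. Coefficients may vanish, so sparse graphs are included. For every $G$ and every positive definite $\Sigma$, exactly one SCM has causal ordering $G$ and covariance matrix $\Sigma$. Its log error variances and its total causal effect $\mathcal C(i\to j)$ are

$$
x_k(G,\Sigma)=\log\Sigma_{k,k|p_G(k)},\qquad 
\varphi(G,\Sigma)=\frac{\Sigma_{j,i|p_G(i)}}{\Sigma_{i,i|p_G(i)}} .
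$$

The effect depends only on $B$ and is zero if $j<_G i$. We measure it in units of

$$
\kappa(G,\Sigma)=\big(\Sigma_{j,j}/\Sigma_{i,i|p_G(i)}\big)^{1/2}.
$$

Since $|\varphi|\le\kappa$, this is the natural range of the effect.

We regard $X_1,\dots,X_d$ as linearly independent vectors with Gram matrix $\Sigma$. Let $r(k|S)$ be the component of $X_k$ orthogonal to the span of $X_S$, so that $\varepsilon_k=r(k|p_G(k))$. For disjoint sets $A,K,R$, put

$$
J(A;K|R)=\log\frac{\det\Sigma_{A,A|R}}{\det\Sigma_{A,A|R\cup K}}=-\sum_l\log(1-\rho_l^2),
$$

where the $\rho_l$ are the canonical correlations of $X_A$ and $X_K$ given $X_R$. This is twice the conditional mutual information. With $h(t)=1-e^{-t}$, we have

$$
\max_l\rho_l^2\le h\big(J(A;K|R)\big), \tag{1}
$$

with equality if at most one $\rho_l$ is nonzero.

### 2.2 Variance Assumptions and Identifiability

A *variance assumption* is any nonempty set $\mathcal A\subseteq\mathcal G(d)\times\mathbb R^d$ of permitted orderings and log variances. It defines the class

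$$
\Theta(\mathcal A)=\{(G,\Sigma):(G,x(G,\Sigma))\in\mathcal A\}.
$$

Examples include full, partial and approximate homoscedasticity, known variances, variances that increase along the ordering, and any of these combined with temporal information. Restrictions on the coefficients, such as sparsity, are not included.

The effect is *globally identifiable* under $\mathcal A$ if $\varphi(G,\Sigma)=\varphi(H,\Sigma)$ whenever $(G,\Sigma)$ and $(H,\Sigma)$ both lie in $\Theta(\mathcal A)$.

## 3. Variance Assumptions in SCMs

We first determine when two orderings with prescribed variances can share a distribution, and then how much their effects can differ.

### 3.1 Flows between Causal Orderings

For $G,H\in\mathcal G(d)$, consider the acyclic directed graph on $V$ with edge set

$$
E(G,H)=\{(a,b):a<_G b,\ b<_H a\}.
$$

A *flow* $w$ assigns a nonnegative number to each edge. Write $w(S,S')$ for the total flow on edges from $S$ to $S'$, and set $(\operatorname{div}w)_k=w(k,V)-w(V,k)$.

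Suppose that $a$ immediately precedes $b$ in an ordering $F$, that $S=p_F(a)$, and that $F'$ is obtained by swapping $a$ and $b$. Directly from the definitions,

$$
x(F,\Sigma)-x(F',\Sigma)=J(a;b|S)\,(e_a-e_b). \tag{2}
$$

A sequence of such swaps is a *reduced path* if no pair is swapped twice. Any two orderings $G,H$ are joined by a reduced path, and it swaps exactly the pairs in $E(G,H)$. Recording $J(a;b|S)$ at each swap gives a flow $w^\Sigma$, which depends on the path and satisfies

$$
\operatorname{div}w^\Sigma=x(G,\Sigma)-x(H,\Sigma).
$$

Define $\mathcal M(G,x;H,y)=\{\Sigma:x(G,\Sigma)=x,\ x(H,\Sigma)=y\}$.

**Lemma 3.1.** *Fix a reduced path from $G$ to $H$. For every $x\in\mathbb R^d$ and every flow $w$, some $\Sigma$ satisfies $x(G,\Sigma)=x$ and $w^\Sigma=w$. In particular, $\mathcal M(G,x;H,y)$ is nonempty if and only if $x-y$ is the divergence of a flow.*

*Proof.* A *shear* adds to $X_b$ a linear combination of other vectors. If these all precede $b$ in an ordering, the shear preserves the errors of that ordering and the spans of its initial segments.

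Start with any vectors for which $x(G,\Sigma)=x$, for instance orthogonal ones, and treat the swaps in turn. When $a$ and $b$ are to be swapped, $a$ has preceded $b$ in all orderings treated so far. Replacing $X_b$ by $X_b+\lambda X_a$ therefore preserves their errors, and by (2) it preserves the flow values already assigned. After this shear,

$$
r(b|S)=r(b|S\cup\{a\})+(\beta+\lambda)\,r(a|S)
$$

for a fixed $\beta$. The partial correlation of $a$ and $b$ given $S$ takes any prescribed value $\rho\in(-1,1)$ if

$$
\beta+\lambda=\frac{\|r(b|S\cup\{a\})\|}{\|r(a|S)\|}\,\frac{\rho}{\sqrt{1-\rho^2}} . \tag{3}
$$

Choose $\rho^2=h(w_{ab})$. ∎

The swaps are covered edge reversals in the sense of Chickering (1995). The lemma is a variant of known parametrizations of positive definite matrices, by partial correlations (Bedford and Cooke, 2002) and by minors on rhombus tilings (Kenyon and Pemantle, 2014). Our main task is to find which parts of a flow can move a given effect.

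### 3.2 A Complete Criterion

Let $P=p_G(i)$ and $Q=p_H(i)$, and let

$$
N=\{k:k\le_G j\text{ and }k\le_H j\}
$$

be the common past of the response, including $j$ itself. For a flow $w$, define

$$
\begin{aligned}
s&=w(N,i), & u&=w(P\setminus N,\ i), & v&=w\big(P\setminus N,\ N\setminus(P\cup\{i\})\big),\\
s'&=w(i,N), & u'&=w(i,\ Q\setminus N), & v'&=w\big(N\setminus(Q\cup\{i\}),\ Q\setminus N\big),
\end{aligned}
$$

and

$$
\Phi(w)=\begin{cases}s+s'+uv+u'v' & \text{if } i\in N,\\ s+s' & \text{if } i\notin N.\end{cases}
$$

The linear terms measure flow between the cause and the common past of the response. The products concern variables that precede the cause in one ordering and follow the response in the other. Like confounders, these matter only if they are linked both to the cause and to what follows it.

**Theorem 3.2.** *Suppose that $\mathcal M=\mathcal M(G,x;H,y)$ is nonempty. Let $D=\|x-y\|_1$, and let $\Phi^*$ be the maximum of $\Phi(w)$ over flows with $\operatorname{div}w=x-y$. Then*

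$$
e^{-D}\,\Phi^*\ \le\ \sup_{\Sigma\in\mathcal M}\frac{\big(\varphi(G,\Sigma)-\varphi(H,\Sigma)\big)^2}{\kappa(G,\Sigma)^2}\ \le\ 4e^{D}\,\Phi^* .
$$

Appendix A contains the proof. The factors involve neither the dimension nor a condition number.

The resulting criterion is not tied to linearity or normality. Let $\mathcal F$ be the set of strictly positive densities on $\mathbb R^d$ all of whose marginals have finite differential entropy. A pair $(G,f)$ with $f\in\mathcal F$ is a causal Bayesian network. Its noise levels are

$$
x_k(G,f)=2\operatorname{Ent}_f(X_k\mid X_{p_G(k)})-\log(2\pi e).
$$

These equal $\log\omega_k$ for any mechanism with additive Gaussian noise, linear or not. The density of $X_j$ under $\mathrm{do}(X_i=t_i)$ is $f(t_j)$ if $j<_G i$. Otherwise it is $f_{p_G(i)}$, where

$$
f_S(t_j;t_i)=\int f(t_j\mid t_i,t_S)\,f(t_S)\,dt_S .
$$

Call a flow on $E(G,H)$ *admissible* for $\mathcal A$ if its divergence is $x-y$ for some $(G,x),(H,y)\in\mathcal A$.

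**Theorem 3.3.** *For every variance assumption $\mathcal A$, the following are equivalent.*

1. *$\mathcal C(i\to j)$ is globally identifiable under $\mathcal A$ in linear Gaussian SCMs.*
2. *$\Phi(w)=0$ for all $G,H$ and all admissible flows $w$ on $E(G,H)$.*
3. *For every $f\in\mathcal F$, all $G$ with $(G,x(G,f))\in\mathcal A$ give the same interventional density of $X_j$ under $\mathrm{do}(X_i)$, almost everywhere.*

See Appendix B for the proof. For given $(G,x)$ and $(H,y)$, the flows form a polytope. By convexity, $uv$ vanishes on it only if $u$ or $v$ does. Condition 2 for this pair is therefore decided by six linear programs.

**Example 3.4.** In the three-variable example of Strieder and Drton (2024), $(i,j)=(1,2)$, $G=(1,2,3)$, $H=(3,2,1)$ and $x-y=(c,c,-2c)$ with $c\approx0.21$. The flows are

$$
(w_{12},w_{13},w_{23})=(t,\ c-t,\ c+t),\qquad 0\le t\le c,
$$

and $\Phi(w)=t$. Every $c>0$ thus gives a counterexample.

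To see the role of the products, let $V=\{a,i,j\}$. Assume only that $\omega_j=1$ and that the ordering is $(a,i,j)$ or $(i,j,a)$. Then $\Phi(w)=w_{ai}w_{aj}$, and admissibility forces $w_{aj}=0$. The effect is globally identifiable, although neither the parents nor the error variance of $i$ are.

### 3.3 Assumptions on the Variances Alone

Full and partial homoscedasticity do not refer to the ordering. For all such assumptions, the criterion reduces to a dichotomy.

**Theorem 3.5.** *Let $\mathcal A=\mathcal G(d)\times W$ with $W\subseteq\mathbb R^d$ nonempty.*

1. *If no two distinct points of $W$ have the same coordinate sum, then under $\mathcal A$ the distribution determines $B$ and $\omega$.*
2. *Otherwise there are an ordering $G$, its reverse $H$, and a matrix $\Sigma$ with no vanishing partial correlation such that $(G,\Sigma),(H,\Sigma)\in\Theta(\mathcal A)$. For every pair of cause and response, the total effect is zero in one of these two faithful models and nonzero in the other.*

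The first part is essentially the known identifiability under given variances (Loh and Bühlmann, 2014). The second is its converse. A partition of the variances into two or more groups gives a linear space $W$ of dimension at least two, so part 2 applies. Even equality of $d-1$ of the $d$ variances globally identifies no total effect.

The loss can be quantified. Let $D(W)$ be the supremum of $\|x-y\|_1$ over $x,y\in W$ with equal coordinate sums.

**Corollary 3.6.** *If $\mathcal A=\mathcal G(d)\times W$ and $D(W)\le1$, then the supremum of $(\varphi(G,\Sigma)-\varphi(H,\Sigma))^2/\kappa(G,\Sigma)^2$ over $(G,\Sigma),(H,\Sigma)\in\Theta(\mathcal A)$ lies between $D(W)/11$ and $13D(W)$.*

Both results are proved in Appendix C. For example, suppose the log variances are only assumed to differ by at most $\gamma\le1/(2d)$. Then $(d-1)\gamma\le D(W)\le2d\gamma$, and the worst-case ambiguity of the effect has order $\sqrt{d\gamma}\,\kappa$.

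### 3.4 Assumptions Involving the Ordering

Once an assumption may refer to the ordering, particular effects can be identified without the graph. For $\gamma\ge0$, let $\mathcal S_\gamma$ consist of all $(G,x)$ such that

$$
x_a\le x_i-\gamma\ \text{ for } a<_G i,\qquad x_b\ge x_i+\gamma\ \text{ for } i<_G b .
$$

This compares each variable only with the cause. It leaves the order among the predecessors, and among the successors, unidentified in general.

Call $\mathcal A$ *ordinal* if it is preserved when one strictly increasing function is applied to all coordinates of $x$.

**Theorem 3.7.** *Under $\mathcal S_0$, all effects $\mathcal C(i\to k)$, $k\ne i$, are globally identifiable. Conversely, let $\mathcal A$ be ordinal and contain every $(G,x)$ with $x$ nondecreasing along $G$. If $\mathcal A$ globally identifies all effects of $i$, then $\mathcal A\subseteq\mathcal S_0$.*

Sufficiency is close in spirit to the conditional variance arguments of Chen, Drton and Wang (2019) and Park (2020), and to the entropy conditions of Gao and Aragam (2021). The converse needs the necessity half of Theorem 3.3. See Appendix D.

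## 4. Causal Inference under Variance Assumptions

We now ask how precisely the effect can be located from $n\ge2d$ independent observations with empirical covariance matrix $\widehat\Sigma=\frac1n\sum_l X^{(l)}(X^{(l)})^T$.

### 4.1 Confidence Intervals of Minimax Length

Fix $\alpha\in(0,1/4]$. Let $L_n(\mathcal A)$ be the infimum of all $L$ for which some data-dependent interval $I$ satisfies

$$
\mathbb P_\Sigma\big(\varphi(G,\Sigma)\in I\ \text{ and }\ |I|\le L\,\kappa(G,\Sigma)\big)\ge1-\alpha
\quad\text{for all }(G,\Sigma)\in\Theta(\mathcal A).
$$

This is a worst-case quantity over all coefficients. For a disconnected confidence region, it corresponds to the diameter.

Our interval follows the test inversion idea of Strieder and Drton (2023, 2024); a similar variance screen appears in Zhao (2026). For the true ordering $G$, Bartlett's decomposition shows that the ratios $n\widehat\Sigma_{k,k|p_G(k)}/\omega_k$ are independent, with laws $\chi^2_n,\dots,\chi^2_{n-d+1}$. Hence $\|x(G,\widehat\Sigma)-x(G,\Sigma)\|_1$ has a known distribution. Let $\eta_n$ be its $(1-\alpha/3)$-quantile, and proceed as follows.

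1. Retain an ordering $H$ if $\|x(H,\widehat\Sigma)-y\|_1<\eta_n$ for some $(H,y)\in\mathcal A$.
2. For a retained $H$ with $i<_H j$, form the level $1-\alpha/3$ $t$-interval for the coefficient of $X_i$ in the regression of $X_j$ on $X_i$ and $X_{p_H(i)}$. If $j<_H i$, take $\{0\}$.
3. Report the convex hull $\widehat I$ of these sets.

The length is governed by flows that are nearly admissible. Define

$$
\Phi_{\mathcal A}(\eta)=\sup\big\{\Phi(w):(G,x),(H,y)\in\mathcal A,\ w\text{ a flow on }E(G,H),\ \|\operatorname{div}w-(x-y)\|_1\le\eta\big\}.
$$

**Theorem 4.1.** *The interval $\widehat I$ has coverage at least $1-\alpha$ under every variance assumption $\mathcal A$. Suppose further that $\mathcal A$ permits an ordering with $i$ before $j$, and that $\max_{k,l}|x_k-x_l|\le M$ for all $(G,x)\in\mathcal A$. Then there are $c,c'>0$, depending only on $d$, $M$ and $\alpha$, such that for all $n\ge2d$,*

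$$
c\left(\frac1{\sqrt n}+\sqrt{\Phi_{\mathcal A}\Big(\frac1{2\sqrt n}\Big)}\right)\le L_n(\mathcal A)\le c'\left(\frac1{\sqrt n}+\sqrt{\Phi_{\mathcal A}\Big(\frac{c'}{\sqrt n}\Big)}\right).
$$

*The interval $\widehat I$ achieves the upper bound.*

The proof, in Appendix E, is a modulus of continuity argument in the tradition of Donoho and Liu (1991). Theorem 3.2 supplies the modulus.

### 4.2 Three Rates

Call $\mathcal A$ *polyhedral* if each set $\{x:(G,x)\in\mathcal A\}$ is a finite union of closed polyhedra. This covers assumptions built from finitely many relations such as $\omega_k=c\,\omega_l$, $\omega_k\le c\,\omega_l$ and $\omega_k=c$. Below, $\nabla\Phi$ is the gradient of $\Phi$ as a polynomial on $\mathbb R^{E(G,H)}$.

**Theorem 4.2.** *Let $\mathcal A$ be polyhedral and satisfy the conditions of Theorem 4.1. As $n\to\infty$:*

1. *If $\Phi(w)>0$ for some admissible flow, then $L_n(\mathcal A)\asymp1$.*
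2. *If $\Phi$ vanishes at all admissible flows but $\nabla\Phi$ is nonzero at one of them, then $L_n(\mathcal A)\asymp n^{-1/4}$.*
3. *If $\Phi$ and $\nabla\Phi$ vanish at all admissible flows, then $L_n(\mathcal A)\asymp n^{-1/2}$.*

All three cases occur. In the following table, each assumption is combined with a bound $M>0$ on the log variance ratios. Appendix F proves the theorem and verifies the entries.

| Assumption | Globally identifiable | Order of $L_n$ |
|---|---|---|
| Equal variances within two or more groups, such as $\omega_i=\omega_j$ with $d\ge3$ | no | $1$ |
| All variances equal | yes | $n^{-1/4}$ |
| $\mathcal S_0$ | yes | $n^{-1/4}$ |
| $\mathcal S_\gamma$ with $0<2\gamma\le M$ | yes | $n^{-1/2}$ |

Relaxing full homoscedasticity to the inequalities $\mathcal S_0$ costs nothing in rate. Dropping a single equality prevents uniform shrinkage altogether.

## 5. Conclusion

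One quadratic polynomial describes what a variance assumption reveals about a total causal effect. Its zeros decide global identifiability, and its size bounds the remaining ambiguity. For polyhedral assumptions with bounded variance ratios, its order of vanishing gives the minimax rate.

These are worst-case statements, so they are compatible with generic identifiability and with faster rates at particular distributions. We have not determined how the constants in Section 4 depend on $d$, and computing $\widehat I$ may require a search over orderings. Extensions to sparsity constraints and hidden variables remain open.

## References

Bedford, T. and Cooke, R. M. (2002). Vines: a new graphical model for dependent random variables. *Ann. Statist.* **30** 1031–1068.

Boege, T., Kubjas, K., Misra, P. and Solus, L. (2024). Colored Gaussian DAG models. arXiv:2404.04024.

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* **106** 973–980.

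Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proceedings of UAI*.

Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: extending omitted variable bias. *J. R. Stat. Soc. Ser. B* **82** 39–67.

Dallakyan, A. and Ni, Y. (2024). Generalized criterion for identifiability of additive noise models using majorization. arXiv:2404.05148.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

Gao, M. and Aragam, B. (2021). Efficient Bayesian network structure learning via local Markov boundary search. In *Advances in Neural Information Processing Systems* **34**.

Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. In *Proceedings of AISTATS*, PMLR **84** 1466–1475.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49** 263–265.

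Kenyon, R. and Pemantle, R. (2014). Principal minors and rhombus tilings. arXiv:1404.1354.

Loh, P.-L. and Bühlmann, P. (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. *J. Mach. Learn. Res.* **15** 3065–3105.

Park, G. (2020). Identifiability of additive noise models using conditional variances. *J. Mach. Learn. Res.* **21**(75).

Pearl, J. (2009). *Causality*, 2nd ed. Cambridge University Press.

Pearl, J. and Paz, A. (2014). Confounding equivalence in causal inference. *J. Causal Inference* **2** 75–93.

Perković, E. (2020). Identifying causal effects in maximally oriented partially directed acyclic graphs. In *Proceedings of UAI*.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* **101** 219–228.

Strieder, D. and Drton, M. (2023). Confidence in causal inference under structure uncertainty in linear causal models with equal variances. *J. Causal Inference* **11**.

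Strieder, D. and Drton, M. (2024). Identifying total causal effects in linear models under partial homoscedasticity. arXiv:2408.06046.

Wu, J. and Drton, M. (2023). Partial homoscedasticity in causal discovery with linear models. *IEEE J. Sel. Areas Inf. Theory* **4** 639–650.

Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.

## Appendix A. Proof of Theorem 3.2

### A.1 Reduction

Put $T=D/2$. Since $E(G,H)$ is acyclic, a flow with divergence $x-y$ is a sum of flows along directed paths, with total weight $T$. Each such path runs forward in $G$ and backward in $H$. It therefore visits $i$ at most once, leaves an initial segment of $G$ at most once, and enters an initial segment of $H$ at most once. Consequently,

$$
s+u,\quad s'+u',\quad u+v,\quad u'+v',\quad s'+v,\quad |x_i-y_i|\ \le\ T. \tag{4}
$$

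We also use $te^{-t}\le h(t)\le t$ for $t\ge0$.

For $i\notin S$, write $\nu_S=\|r(i|S)\|^2$ and $g_S=r(i|S)/\nu_S$. Then $\nu_P=e^{x_i}$ and $\nu_Q=e^{y_i}$. Let $\Pi$ be the orthogonal projection onto the span of $X_N$. Since $j\in N$,

$$
\varphi(G,\Sigma)-\varphi(H,\Sigma)=\langle X_j,\Pi(g_P-g_Q)\rangle .
$$

Adding a combination of $X_{N\setminus\{j\}}$ to $X_j$ preserves $\Pi$ and the errors of both orderings. The lines spanned by the resulting vectors are dense among the lines in the range of $\Pi$. The supremum in the theorem therefore equals

$$
\sup_{\Sigma\in\mathcal M}\Delta(\Sigma),\qquad \Delta(\Sigma)=\nu_P\,\|\Pi(g_P-g_Q)\|^2 .
$$

Exchanging $G$ and $H$ reverses all edges and preserves $\Phi$.

### A.2 The case $i\notin N$

If $j$ precedes $i$ in both orderings, then $N\subseteq P\cap Q$. No edge joins $i$ and $N$, and both $\Delta$ and $\Phi$ vanish.

Suppose that $i<_G j$ and $j<_H i$. Then $N\subseteq Q$, so $\Pi g_Q=0$, $s=0$ and $\Phi=s'$. Put $R=P\cap N$, $A=P\setminus N$ and $K=N\setminus P$. Join consecutive orderings in the list

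$$
G,\quad(R,A,i,K,\dots),\quad(R,A,K,i,\dots),\quad(R,K,A,i,\dots),\quad H
$$

by reduced paths, where each block is ordered as in $G$. The first three steps only move nodes of $N$ ahead of nodes outside $N$. The last step does not undo such a swap, because a node outside $N$ cannot precede a node of $N$ in both $G$ and $H$. The whole path is thus reduced. Summing (2) over the second and third steps shows that $w^\Sigma$ satisfies

$$
s'=J(i;K|P),\qquad v=J(A;K|R). \tag{5}
$$

Let $z=r(i|P)/\sqrt{\nu_P}$, so that $\Delta=\|\Pi z\|^2$. Let $Y'$ be the projection of $z$ onto the span of $X_{P\cup K}$. It is a combination of the $r(k|P)$, $k\in K$, and $\|Y'\|^2=h(s')$. Since $N\subseteq P\cup K$, we get $\Delta\le h(s')$.

Let $Y$ be the same combination of the $r(k|R)$. It lies in the range of $\Pi$, and its residual given $X_P$ is $Y'$. Hence $\langle Y,z\rangle=\|Y'\|^2$, and (1) gives $\|Y'\|^2\ge e^{-v}\|Y\|^2$. By the Cauchy–Schwarz inequality, $\Delta\ge e^{-v}h(s')$. With (4),

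$$
e^{-T}\Phi(w^\Sigma)\le\Delta(\Sigma)\le\Phi(w^\Sigma).
$$

By Lemma 3.1, every flow with divergence $x-y$ occurs as $w^\Sigma$ for some $\Sigma\in\mathcal M$, which proves the claim.

If $j<_G i$ and $i<_H j$, exchange $G$ and $H$. This changes $\Delta$ by a factor between $e^{-T}$ and $e^T$, so the stated bounds hold again.

### A.3 Moving a block past the cause

Part (a) of the next lemma is a geometric form of the omitted variable bias bound of Cinelli and Hazlett (2020). Part (b) shows that the bound is attained even when all error variances are prescribed in both orderings.

**Lemma A.1.** *Let $F=(R,i,K,A,\dots)$ and $F'=(R,A,i,K,\dots)$ have the same orders within blocks. Put*

$$
t_1=J(i;A|R),\qquad t_2=J(K;A|R\cup\{i\}),\qquad b=g_{R\cup A}-g_R,
$$

*and let $\Pi_0$ project onto the span of $X_{R\cup\{i\}\cup K}$.*

*(a) We have $\|b\|^2=h(t_1)/\nu_{R\cup A}$ and $\|\Pi_0b\|^2\le h(t_2)\|b\|^2$.*

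*(b) Let $w$ be any flow on $A\times(\{i\}\cup K)$. One can add combinations of $X_{R\cup\{i\}\cup K}$ to the vectors $X_a$, $a\in A$, so that $x(F',\Sigma)-x(F,\Sigma)=\operatorname{div}w$ and the inequality in (a) is an equality. There are two such choices that give opposite vectors $b$.*

*Proof.* (a) Let $z=r(i|R)/\sqrt{\nu_R}$, and let $\bar z$ be its projection onto the span of the $r(a|R)$, $a\in A$. Then $\|\bar z\|^2=\langle\bar z,z\rangle=h(t_1)$ and $\nu_{R\cup A}=e^{-t_1}\nu_R$. It follows that

$$
b=-e^{t_1}\nu_R^{-1/2}\big(\bar z-h(t_1)z\big). \tag{6}
$$

The vector in parentheses has squared norm $h(t_1)e^{-t_1}$, which gives $\|b\|^2$. It is the component of $\bar z$ orthogonal to $z$, so $b$ lies in the span of the $r(a|R\cup\{i\})$. The inequality now follows from (1).

(b) Let $z_0=z,z_1,\dots,z_{|K|}$ be the Gram–Schmidt orthonormalization of the $r(k|R)$, $k\in\{i\}\cup K$, taken in order. Let $f_1,\dots,f_{|A|}$ be that of the vectors $\tilde X_a=r(a|R\cup\{i\}\cup K)$, $a\in A$.

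Write $\sigma_p$ for the flow out of the first $p$ nodes of $A$, $\tau_q$ for the flow into the first $q+1$ nodes of $\{i\}\cup K$, and $t$ for the total flow. If $t=0$, replace each $X_a$ by $\tilde X_a$. Otherwise choose $\xi=\sum\xi_pf_p$ and a unit vector $\zeta=\sum\zeta_qz_q$ with

$$
m_p:=\xi_1^2+\dots+\xi_p^2=e^{\sigma_p}-1,\qquad \zeta_0^2+\dots+\zeta_q^2=h(\tau_q)/h(t),
$$

and replace $X_a$ by $\tilde X_a+\langle\tilde X_a,\xi\rangle\zeta$.

The new vectors are orthogonal to $X_R$. The span of the first $p$ of them is the orthogonal sum of two spaces: a subspace of $\operatorname{span}(f_1,\dots,f_p)$ orthogonal to $\xi$, and the span of $\sum_{l\le p}\xi_lf_l+m_p\zeta$. So it has at most one nonzero canonical correlation with $\operatorname{span}(z_0,\dots,z_q)$, whose square is

$$
\frac{m_p}{1+m_p}\,(\zeta_0^2+\dots+\zeta_q^2)=\frac{h(\sigma_p)\,h(\tau_q)}{h(t)} .
$$

The corresponding value of $J$ given $R$ is $\sigma_p$ when $q=|K|$, and $\tau_q$ when $p=|A|$. Taking successive differences gives $x(F',\Sigma)-x(F,\Sigma)=\operatorname{div}w$.

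With $m=m_{|A|}$, we have $\bar z=\zeta_0(\xi+m\zeta)/(1+m)$, and hence

$$
\bar z-h(t_1)z=\frac{\zeta_0}{1+m}\Big(\xi+m\sum_{q\ge1}\zeta_qz_q\Big).
$$

The vector in parentheses carries the only possible nonzero canonical correlation of $A$ and $K$ given $R\cup\{i\}$. By (1) and (6), equality holds in (a). Changing the sign of $\zeta_0$ changes the sign of $b$. ∎

### A.4 The case $i\in N$

**A path.** Here $P\cap Q\subseteq N$. Put

$$
P_0=P\cap Q,\quad P_1=(P\cap N)\setminus Q,\quad P_2=P\setminus N,\quad K=N\setminus(P\cup\{i\}),\quad Z=V\setminus(P\cup N).
$$

Ordering each block as in $G$, define

$$
G^1=(P_0,P_1,P_2,i,K,Z),\quad G^2=(P_0,P_1,i,K,P_2,Z),\quad G^3=(P_0,i,P_1,K,P_2,Z).
$$

Define $H^1,H^2,H^3$ symmetrically. Join consecutive members of

$$
G,\ G^1,\ G^2,\ G^3,\ H^3,\ H^2,\ H^1,\ H \tag{7}
$$

by reduced paths.

To see that the whole path is reduced, give level $0$ to $P_0$, level $1$ to $i$, level $2$ to the rest of $N$, and level $3$ to $V\setminus N$. The part from $G$ to $G^3$ swaps, once each, the pairs that are out of level order in $G$. The same holds for $H$. The middle step swaps only pairs of equal level. Finally, no pair is out of level order in both $G$ and $H$, because the nodes up to any level form the intersection of an initial segment of $G$ with one of $H$.

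Summing (2) over the steps from $G^1$ to $G^3$ shows that $w^\Sigma$ satisfies

$$
u=J(i;P_2|P\cap N),\quad v=J\big(K;P_2\,|\,(P\cap N)\cup\{i\}\big),\quad s=J(i;P_1|P_0). \tag{8}
$$

Symmetric identities hold for $u',v',s'$.

**Upper bound.** Decompose

$$
\Pi(g_P-g_Q)=b_1+b_2-b_1'-b_2',\qquad b_1=g_{P\cap N}-g_{P_0},\quad b_2=\Pi(g_P-g_{P\cap N}),
$$

where $b_1',b_2'$ are defined with $Q$ in place of $P$. Apply Lemma A.1(a) to $(F,F')=(G^3,G^2)$, with empty middle block, and to $(G^2,G^1)$. Since $\nu_{P\cap N}=e^u\nu_P$,

$$
\nu_P\|b_1\|^2=e^{-u}h(s),\qquad \nu_P\|b_2\|^2\le h(u)h(v). \tag{9}
$$

Together with the symmetric relations, this gives $\Delta(\Sigma)\le4\Psi(w^\Sigma)$, where

$$
\Psi(w)=e^{-u}h(s)+h(u)h(v)+e^{x_i-y_i}\big(e^{-u'}h(s')+h(u')h(v')\big).
$$

By (4), $e^{-2T}\Phi\le\Psi\le e^T\Phi$. The upper bound follows.

**Lower bound.** Let $w$ be any flow with divergence $x-y$, and let $w^0$ be its restriction to the pairs swapped between $G$ and $G^3$. Start with orthogonal vectors for which $x(G^3,\Sigma)=x-\operatorname{div}w^0$. Work along (7) from $G^3$ forward to $H$, and then from $G^3$ backward to $G$. For the four steps

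$$
H^3\to H^2,\qquad H^2\to H^1,\qquad G^3\to G^2,\qquad G^2\to G^1,
$$

use Lemma A.1(b) with the corresponding part of $w$, reversing its edges on the $H$ side. For every other swap, use the shear (3) to realize the prescribed flow value.

Each modification preserves the errors and initial spans of all orderings already treated. For a single swap, this holds because its pair has not been swapped before. For the four block steps, it holds for the following reasons.

- On the $H$ side, $P_0\cup\{i\}$ is an initial segment from $G^3$ to $H^3$, and $N$ is one from $G^3$ to $H^2$.
- The set $P_1$ follows $P_0\cup\{i\}$ in both $G^3$ and $H$, hence in every ordering between them.
- The set $P_2$ follows $N$ in both $G^2$ and $H$, hence in every ordering between them.

The final Gram matrix therefore lies in $\mathcal M$. The projection $\Pi$ never changes, and each of $b_1',b_2',b_1,b_2$ stays fixed once its step is complete. Equality holds in (9) and in its symmetric version, with the values $s,u,v,s',u',v'$ of $w$.

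At each block step, choose the sign so that the new summand of $b_1+b_2-b_1'-b_2'$ has a nonnegative inner product with the sum of the earlier ones. Then

$$
\Delta(\Sigma)\ge\nu_P\big(\|b_1\|^2+\|b_2\|^2+\|b_1'\|^2+\|b_2'\|^2\big)=\Psi(w)\ge e^{-D}\Phi(w).
$$

Maximizing over $w$ completes the proof. ∎

## Appendix B. Proof of Theorem 3.3

Lemma 3.1 and Theorem 3.2 show that 1 and 2 are equivalent. Gaussian densities belong to $\mathcal F$, so 3 implies 1.

Assume 2, and let $G,H$ both be permitted for $f\in\mathcal F$. Define $J$ as twice the conditional mutual information under $f$. It is finite and nonnegative, and it vanishes exactly under conditional independence. Identity (2) is now the chain rule for entropy. The paths of Appendix A therefore give admissible flows satisfying (5) or (8), and $\Phi$ vanishes on them.

If $j$ precedes $i$ in both orderings, both interventional densities are $f(t_j)$.

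If $i<_G j$ and $j<_H i$, then $s'=0$. Since $j\in K$, (5) gives $X_i\perp\!\!\!\perp X_j\mid X_P$, so $f_P=f(t_j)$. The opposite case is symmetric.

If $i\in N$, we use the standard fact that $f_{R\cup A}=f_R$ whenever

$$
X_i\perp\!\!\!\perp X_A\mid X_R\qquad\text{or}\qquad X_j\perp\!\!\!\perp X_A\mid X_{R\cup\{i\}}
$$

(see Pearl and Paz, 2014). In the first case, substitute $f(t_A|t_R)=f(t_A|t_R,t_i)$ and integrate out $t_A$. The second case is immediate. By (8), $uv=0$ gives $f_P=f_{P\cap N}$, and $s=0$ gives $f_{P\cap N}=f_{P\cap Q}$. Symmetrically, $f_Q=f_{P\cap Q}$. ∎

## Appendix C. Proofs of Theorem 3.5 and Corollary 3.6

*Theorem 3.5, part 1.* The coordinates of $x(G,\Sigma)$ sum to $\log\det\Sigma$ for every $G$. Two permitted orderings therefore have the same variances, and $w^\Sigma$ has divergence zero. On an acyclic graph this forces $w^\Sigma=0$. Every swap then has partial correlation zero and leaves the errors unchanged. So $(I_d-B)X$ is the same for both orderings, and hence so is $B$.

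*Part 2.* Let $x\ne y$ in $W$ have equal sums. Let $G$ list the nodes by decreasing $\delta=x-y$, and let $H$ be its reverse. All proper nonempty initial sums of $\delta$ are positive. Put a small positive flow on every edge between nonconsecutive nodes. Then choose the flows between consecutive nodes so that the total across each cut equals the initial sum. This gives a flow $w^+$ with divergence $\delta$ that is positive on every edge. In particular, $\mathcal M=\mathcal M(G,x;H,y)$ is nonempty.

Fix $a<_G b$ and $S\subseteq V\setminus\{a,b\}$. Because $H$ reverses every pair, some reduced path from $G$ to $H$ contains the swap $(S,a,b,\dots)\to(S,b,a,\dots)$. Take $\Sigma\in\mathcal M$, and along this path consider the flow $(1-\epsilon)w^\Sigma+\epsilon w^+$. Realize it as in Lemma 3.1, starting from the vectors of $\Sigma$ and keeping the signs of the nonzero partial correlations on the path. By (3) and induction along the path, all shear coefficients tend to zero with $\epsilon$.

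Hence the condition $\Sigma_{a,b|S}\ne0$ defines a dense and relatively open subset of $\mathcal M$. The intersection of these finitely many subsets is nonempty. For $\Sigma$ in it, an effect is nonzero exactly when the cause precedes the response. ∎

*Corollary 3.6.* Let $x,y\in W$ have equal sums, and put $\delta=x-y$ and $D=\|\delta\|_1\le1$. By (4), $\Phi^*\le D+D^2/8$ for all $G,H$ that admit a flow. Theorem 3.2 gives the upper bound, since $4e\cdot\frac98<13$.

For the lower bound, let $G$ list first the nodes $k\notin\{i,j\}$ with $\delta_k>0$, then $i$ and $j$ by decreasing $\delta$, and then the rest. Let $H$ be its reverse. Let each node of the first group send $\delta_k$ to the earlier of $i,j$, and let each node of the last group receive $-\delta_k$ from the later one. The divergence is $\delta$ if the edge between $i$ and $j$ carries

$$
t=\tfrac12\Big(\sum_{k\ne i,j}|\delta_k|+|\delta_i-\delta_j|\Big).
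$$

Since $|\delta_i+\delta_j|\le\sum_{k\ne i,j}|\delta_k|$, we have $|\delta_i|+|\delta_j|\le2t$ and $D\le4t$. Thus $\Phi^*\ge D/4$. Apply Theorem 3.2 and use $4e<11$. ∎

## Appendix D. Proof of Theorem 3.7

Let $(G,x),(H,y)\in\mathcal S_\gamma$ and $\operatorname{div}w=x-y$. By symmetry, assume $x_i\le y_i$. Put $A=P\setminus Q$. No edge enters $A$ from outside, and the same holds for $A\cup\{i\}$. The total divergence of either set therefore equals its outflow and is nonnegative. However,

$$
x_a-y_a\le x_i-y_i-2\gamma\le0\qquad\text{for }a\in A.
$$

So both outflows vanish and $x_i=y_i$. No flow enters or leaves $i$. Every monomial of $\Phi$ contains an edge at $i$, so $\Phi(w)=0$ for every response. Theorem 3.3 gives the first claim.

If $\gamma>0$, the same inequalities force $A=\emptyset$. Since $x_i=y_i$, symmetry also gives $Q\setminus P=\emptyset$. In that case $E(G,H)$ has no edge at $i$, a fact used in Appendix F.

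For the converse, suppose that $(G,x)\in\mathcal A$ has $x_a>x_i$ for some $a<_G i$. Label the nodes so that $G=(1,\dots,d)$. By ordinality, we may stretch the values above $x_i$ until the mean of $x_a,\dots,x_{i-1}$ exceeds $x_i$.

Let $U_k=x_1+\dots+x_k$ for $0\le k\le d$, and let $\underline U$ be the greatest convex minorant of $U$. Put $y_k=\underline U_k-\underline U_{k-1}$, and let $H$ reverse each maximal run on which $y$ is constant. Then $y$ is nondecreasing along $H$, so $(H,y)\in\mathcal A$. The gap $U_k-\underline U_k$ vanishes between runs. Hence $w_{k,k+1}=U_k-\underline U_k$ defines a flow on $E(G,H)$ with divergence $x-y$.

If $w_{i-1,i}$ were zero, the mean of $x_a,\dots,x_{i-1}$ would be at most $y_{i-1}\le y_i\le x_i$, a contradiction. So $\Phi(w)>0$ for the response $i-1$, and that effect is not globally identifiable.

If instead $x_b<x_i$ for some $b>i$, stretch the values below $x_i$ until the mean of $x_{i+1},\dots,x_b$ is less than $x_i$. The same construction gives $w_{i,i+1}>0$, and the effect on $i+1$ is not globally identifiable. ∎

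## Appendix E. Proof of Theorem 4.1

The true ordering is retained with probability at least $1-\alpha/3$. Its set in step 2 covers the effect with at least the same probability. This proves coverage.

Now assume the bound $M$, and let $w$ be a flow in the definition of $\Phi_{\mathcal A}(\eta)$. The coordinates of $x-y$ lie within $2M$ of one another, and their sum has absolute value at most $\eta$. Therefore

$$
\|\operatorname{div}w\|_1\le2Md+2\eta. \tag{10}
$$

**Upper bound.** Constants below depend only on $d,M,\alpha$. The chi-squared laws give $\eta_n=O(n^{-1/2})$. Let $(G,\Sigma)$ be the true model. With probability at least $1-\alpha$, the following three events all hold, the last by Markov's inequality:

- $\|x(G,\widehat\Sigma)-x(G,\Sigma)\|_1<\eta_n$;
- the set formed for $G$ in step 2 covers the effect;
- $\widehat\Sigma_{j,j}\le(3/\alpha)\Sigma_{j,j}$.

On these events, $\kappa(G,\widehat\Sigma)=O(\kappa(G,\Sigma))$.

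Let $H$ be any retained ordering. Every flow with divergence $x(G,\widehat\Sigma)-x(H,\widehat\Sigma)$ occurs in the definition of $\Phi_{\mathcal A}(2\eta_n)$. We apply Theorem 3.2 to the matrix $\widehat\Sigma$ itself and use (10). This gives

$$
|\varphi(G,\widehat\Sigma)-\varphi(H,\widehat\Sigma)|=O\big(\sqrt{\Phi_{\mathcal A}(2\eta_n)}\big)\,\kappa(G,\Sigma).
$$

By (10), we also have $\kappa(H,\widehat\Sigma)=O(\kappa(G,\Sigma))$.

The set formed for $H$ is centered at $\varphi(H,\widehat\Sigma)$. Its length is $O(n^{-1/2})\,\kappa(H,\widehat\Sigma)$, because the regression has at least $n/2$ residual degrees of freedom and its residual sum of squares is at most $n\widehat\Sigma_{j,j}$. These bounds hold for all retained $H$ simultaneously, which proves the upper bound.

**Lower bound.** Suppose that two models in $\Theta(\mathcal A)$ have $n$-sample laws with Kullback–Leibler divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Since $\alpha\le1/4$, the two events in the definition of $L_n$ then intersect. So the two effects differ by at most $L_n(\mathcal A)$ times the value of $\kappa$ in either model.

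First take $(G,x)\in\mathcal A$ with $i<_G j$. Compare $B=0$ with the model that has the same error variances and the single edge $i\to j$, with coefficient $\sqrt{\omega_j/(4n\omega_i)}$. The divergence is $1/8$, so $L_n\ge1/(2\sqrt n)$.

Next take $(G,x),(H,y)\in\mathcal A$ and a flow $w$ such that $y'=x-\operatorname{div}w$ satisfies $\|y'-y\|_1\le1/(2\sqrt n)$. By Theorem 3.2 and (10), some $\Sigma\in\mathcal M(G,x;H,y')$ has

$$
\big(\varphi(G,\Sigma)-\varphi(H,\Sigma)\big)^2\ge\tfrac12e^{-2Md-1}\,\Phi(w)\,\kappa(G,\Sigma)^2 .
$$

Keep the coefficients of $(H,\Sigma)$ and change its log variances from $y'$ to $y$. This gives $(H,\Sigma')\in\Theta(\mathcal A)$ with the same effect as $(H,\Sigma)$. With $t=y'-y$, the divergence between the samples from $\Sigma$ and $\Sigma'$ is

$$
\frac n2\sum_k(e^{t_k}-1-t_k)\le\frac n2\|t\|_2^2\le\frac18 .
$$

Comparing $(G,\Sigma)$ with $(H,\Sigma')$ gives $L_n^2\ge\frac12e^{-2Md-1}\Phi(w)$. Take the supremum over $w$ and combine the two lower bounds. ∎

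## Appendix F. Proof of Theorem 4.2

By (10) and the path decomposition in Appendix A.1, the flows defining $\Phi_{\mathcal A}(\eta)$ are uniformly bounded for $\eta\le1$. In case 1, $\Phi_{\mathcal A}(\eta)$ therefore lies between two positive constants, and Theorem 4.1 applies.

For the other cases, fix $G,H$ and one polyhedron of permitted log variances for each. There are finitely many such choices. As $x$ and $y$ range over these polyhedra and $w$ over all flows, the vectors $\operatorname{div}w-(x-y)$ form a closed polyhedron. If it misses the origin, this choice does not contribute to $\Phi_{\mathcal A}(\eta)$ for small $\eta$.

Otherwise we use the bound of Hoffman (1952): for a solvable system of linear inequalities, the distance from any point to the solution set is at most a constant times that point's largest violation. It shows that every contributing flow $w$ is within $O(\eta)$ of an admissible flow $w_0$ on the same edge set. Since $\Phi$ is quadratic and $\Phi(w_0)=0$,

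$$
\Phi(w)=\langle\nabla\Phi(w_0),w-w_0\rangle+O(\eta^2).
$$

Thus $\Phi_{\mathcal A}(\eta)=O(\eta)$ in case 2, and $\Phi_{\mathcal A}(\eta)=O(\eta^2)$ in case 3.

The polynomial $\Phi$ has nonnegative coefficients. In case 2, some partial derivative is therefore positive at an admissible flow. Adding $\eta/2$ to that edge changes the divergence by $\eta$ in $\ell_1$-norm, so $\Phi_{\mathcal A}(\eta)\ge c\eta$ for some $c>0$. Theorem 4.1 now gives both rates. ∎

It remains to check the table. The first row follows from Theorem 3.5, since the permitted set contains distinct points near the origin with equal sums. The assumptions in the second and third rows identify the effect by Theorem 3.7. Both admit the zero flow between orderings that disagree on $i$ and $j$, and there the partial derivative of $\Phi$ along the edge joining $i$ and $j$ equals one. For the last row, Appendix D shows that orderings joined by an admissible flow have no edge at $i$, so $\Phi$ is the zero polynomial.
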